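\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\emath}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Span}{\operatorname{span}}

\begin{document}
\title[The Exact Error Bound for Random Kernel Projections]{The Exact Error Bound at High
Confidence for Projections on Random Points in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cH$ be a separable reproducing kernel Hilbert space with measurable kernel $K$ on a
probability space $(X;\Sigma;P)$, and let
\begin{equation*}
f=\int_X\lambda(y)K_y\de P(y),\qquad \int_X|\lambda(y)|^2K(y,y)\de P(y)\leq 1.
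\end{equation*}
Ayd\i n and Gheondea showed that, for $x_1,\ldots,x_n$ sampled independently from $P$, the
distance from $f$ to $\Span\{K_{x_i}\}_{i=1}^n$ is at least $\delta$ with probability at most
$1/(n\delta^2)$. We prove that, for $4/\sqrt n\leq\delta<1$, the best bound valid for all such
$K$, $P$, and $f$ is exactly $(1-\delta^2)^n$, and we find all cases of equality. The number $4$
cannot be replaced by any number less than $1$. For all $n$ and $0<\delta<1$ the bound holds
with an additional factor $\emath$, which is the least possible constant. With an absolute
constant in place of $\emath$, the corresponding confidence bounds hold simultaneously for all
$n$, with no iterated logarithm. It follows that the distance is $o(n^{-1/2})$ with
probability $1$, and an example shows that this rate cannot be improved in general.
\end{abstract}
\maketitle

\section{Introduction}

Let $\cH$ be a separable reproducing kernel Hilbert space (RKHS) with measurable kernel $K$ on a
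probability space $(X;\Sigma;P)$. The interpolant of least norm of a function $f\in\cH$ at the
points $x_1,\ldots,x_n$ is its orthogonal projection $\pi_x^nf$ onto
$\Span\{K_{x_i}\}_{i=1}^n$. For points sampled independently from $P$, A.D.~Ayd\i n and
A.~Gheondea \cite{AG} estimated the error in the norm of $\cH$, with no further assumption on
the kernel. They considered the measure $\de P_K(y)=K(y,y)\de P(y)$, the operator
\begin{equation}\label{e:L}
L_{P,K}\colon L^2(X;P_K)\to\cH,\qquad L_{P,K}\lambda=\int_X\lambda(y)K_y\de P(y),
\end{equation}
and its range $\cH_P$, endowed with the range norm. For $f$ in the unit ball of $\cH_P$, their
main inequality gives
\begin{equation}\label{e:AG}
P^n\bigl(\|f-\pi^n_xf\|\geq\delta\bigr)\leq\frac{1-\|f\|^2}{n\delta^2}.
\end{equation}
They also proved that $\pi_x^nf\to f$ with probability $1$. In order to see how far
\eqref{e:AG} can be improved, we study
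\begin{equation}\label{e:Psi}
\Psi_n(\delta):=\sup P^n\bigl(\|f-\pi^n_xf\|\geq\delta\bigr),\qquad n\in\NN,\ 0<\delta<1,
\end{equation}
where the supremum is over all $X$, $P$, $K$, and all $f$ in the unit ball of $\cH_P$.

We first recall what is known. The proof of \eqref{e:AG} applies Chebyshev's Inequality to the
averages $\frac1n\sum_i\lambda(x_i)K_{x_i}$. For averages this is essentially sharp, already in
dimension one, see O.~Catoni \cite[Proposition~6.2]{Catoni}. M.~Griebel and P.~Oswald
\cite[Theorem~3]{GO} proved the bound $1/(n+1)$ for the mean squared error on the same class of
functions, and used orthonormal systems to show that its order is optimal. One can also split
the sample into blocks and keep the best block, as is done, for example, by S.~Hayakawa
\cite[Remark~7]{Hayakawa}. Up to rounding, this turns either estimate into the bound
$\exp(-n\delta^2/\emath)$. Tails of this type under a second moment assumption are familiar
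from robust estimation of the mean, see G.~Lugosi and S.~Mendelson \cite{LM}. The benchmark
there is the Gaussian tail $\exp(-n\delta^2/2)$, whose exponent was reached asymptotically on
the real line by J.C.H.~Lee and P.~Valiant \cite{LV}. A different line of research gives faster
rates in terms of the eigenvalues of the kernel, often with a sampling density adapted to it,
see F.~Bach \cite{Bach}, S.~Hayakawa \cite{Hayakawa}, and S.~Neumayer, M.~Sch\"afer, and
T.~Ullrich \cite{NSU}. None of these results determines $\Psi_n(\delta)$.

Our main result, Theorem~\ref{t:exact}, solves this extremal problem at high confidence:
\begin{equation}\label{e:main}
\Psi_n(\delta)=(1-\delta^2)^n\qquad\text{whenever}\quad \frac4{\sqrt n}\leq\delta<1.
\end{equation}
The right hand side is the probability that the sample misses one fixed set of measure
$\delta^2$, and we show that in every extremal case the approximation fails in just this way.
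A restriction on $\delta$ is necessary, since $\Psi_n(\delta)=1$ for $\delta<1/(1+\sqrt n)$,
see Subsection~\ref{ss:small}. For all $n$ and $0<\delta<1$ we prove that
\begin{equation}\label{e:twosided}
(1-\delta^2)^n\leq\Psi_n(\delta)\leq\emath\,(1-\delta^2)^n,
\end{equation}
where the constant $\emath$ cannot be lowered.

We then turn to almost certain convergence. By Theorem~\ref{t:uniform}, there is an absolute
constant $C$ such that, for $f$ in the unit ball of $\cH_P$ and $0<\eta<1$, with probability at
least $1-C\eta$ we have
\begin{equation*}
\|f-\pi^n_xf\|^2<1-\eta^{1/n}\qquad\text{for all }n\in\NN.
\end{equation*}
By \eqref{e:twosided}, the probability of failure can be $\eta$ already for a single $n$, so
uniformity in $n$ costs at most a constant factor. We deduce that
$\|f-\pi^n_xf\|=o(n^{-1/2})$ with probability $1$, for each $f\in\cH_P$. The averages used in
\cite{AG} behave differently. By the Law of the Iterated Logarithm, with probability $1$ their
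error is not even $O(n^{-1/2})$, unless $\lambda(y)K_y$ is constant almost everywhere.

The upper bound in \eqref{e:twosided} follows by a short supermartingale argument from a one
step estimate that is standard for greedy algorithms, see R.A.~DeVore and V.N.~Temlyakov
\cite{DT} and also \cite{GO}. The main work is to remove the factor $\emath$. For this we
condition on failure and study the barycentre of the normalised residual. We show that, in the
range \eqref{e:main}, a failure probability of at least $(1-\delta^2)^n$ forces the barycentre
to have norm $1$, so that the direction of the residual is not random. The idea of comparing a
conditioned product measure with the original one, one coordinate at a time, goes back to
K.~Marton \cite{Marton}.

\section{Notation and Preliminary Results}

\subsection{The Unit Ball of $\cH_P$}
Throughout, $(X;\Sigma;P)$ is a probability space and $\cH$ is a separable, real or complex,
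RKHS on $X$ with measurable kernel $K$. We write $K_y=K(\cdot,y)$, and $\|\cdot\|$ is the norm
of $\cH$. By separability, the map $y\mapsto K_y$ is strongly measurable. The Gram--Schmidt
process then shows that $x\mapsto\pi^n_xh$ is measurable for each $h\in\cH$. The integral in
\eqref{e:L} is a Bochner integral, and
\begin{equation*}
\|f\|_{\cH_P}=\min\{\|\lambda\|_{L^2(X;P_K)}\mid L_{P,K}\lambda=f\},\qquad f\in\cH_P.
\end{equation*}

Unless otherwise stated, we fix $f=L_{P,K}\lambda$ with $\|\lambda\|_{L^2(X;P_K)}\leq1$. Let
$u_y=K_y/\|K_y\|$ if $K_y\neq0$, and $u_y=0$ otherwise. Define
\begin{equation*}
a(y):=|\lambda(y)|\,\|K_y\|,\qquad \psi_h(y):=|\langle h,u_y\rangle|,\qquad y\in X,\ h\in\cH.
\end{equation*}
Then $\int_Xa^2\de P\leq1$ and $\psi_h\leq\|h\|$. Since the Bochner integral commutes with
inner products, we have
\begin{equation}\label{e:dual}
|\langle f,h\rangle|\leq\int_Xa\,\psi_h\de P\leq\Bigl(\int_X\psi_h^2\de P\Bigr)^{1/2},
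\qquad h\in\cH.
\end{equation}
In particular, $\|f\|\leq1$.

\subsection{Residuals and Their Barycentres}
Let $D_n(x):=\|f-\pi^n_xf\|^2$, with $D_0=\|f\|^2$. We regard $D_n$ as a random variable on
$(X^n;P^n)$ or on $(X^\NN;P^\NN)$. The sequence $(D_n)_n$ is nonincreasing.

\begin{lemma}\label{l:step}
For each $k\geq0$ we have $\EE[D_{k+1}\mid x_1,\ldots,x_k]\leq D_k-D_k^2$.
\end{lemma}

\begin{proof}
Let $r=f-\pi^k_xf$. Removing from $r$ its component along $u_{x_{k+1}}$ shows that
$D_{k+1}\leq D_k-\psi_r(x_{k+1})^2$. Since $\langle f,r\rangle=D_k$, inequality \eqref{e:dual}
gives $\int_X\psi_r^2\de P\geq D_k^2$.
\end{proof}

For $n\in\NN$ and $0<\delta<1$, consider the failure set and the normalised residual on it,
\begin{equation*}
E_{n,\delta}:=\{x\in X^n\mid D_n(x)\geq\delta^2\},\qquad
g(x):=\frac{f-\pi^n_xf}{\|f-\pi^n_xf\|},\quad x\in E_{n,\delta}.
\end{equation*}
The unit vector $g(x)$ is orthogonal to $u_{x_1},\ldots,u_{x_n}$, and
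$\langle f,g(x)\rangle\geq\delta$. If $F\subseteq E_{n,\delta}$ is measurable and $P^n(F)>0$,
the \emph{barycentre} of $g$ over $F$ is
\begin{equation*}
g_F:=\frac1{P^n(F)}\int_Fg(x)\de P^n(x).
\end{equation*}
Then $\|g_F\|\leq1$ and $\langle f,g_F\rangle\geq\delta$. Hence, by \eqref{e:dual},
\begin{equation}\label{e:bary}
\int_Xa\,\psi_{g_F}\de P\geq\delta,\qquad \int_X\psi_{g_F}^2\de P\geq\delta^2.
\end{equation}

\section{Main Results}

\subsection{An Inequality for the Barycentre}
The following lemma bounds the probability of a set in terms of its barycentre.

\begin{lemma}\label{l:key}
Let $\kappa>0$ and let $\Phi\colon[0,1]\to[0,1)$ be convex and nondecreasing, with
$\Phi(s)\leq1-\emath^{-\kappa s^2}$ for all $s$. Let $F\subseteq E_{n,\delta}$ have positive
measure, and let $B\in\Sigma$, possibly empty, be such that $F\subseteq(X\setminus B)^n$. Then
\begin{equation*}
P^n(F)\leq\emath^{\kappa(1-\|g_F\|^2)}
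\Bigl(1-P(B)-\int_{X\setminus B}\Phi(\psi_{g_F})\de P\Bigr)^n.
\end{equation*}
\end{lemma}

\begin{proof}
Let $Q=P^n(\,\cdot\mid F)$ and consider the $Q$-martingale
$g_k=\EE_Q[g\mid x_1,\ldots,x_k]$, $0\leq k\leq n$. We choose versions that are defined on all
of $X^k$ and take values in the closed unit ball of $\cH$. Then $g_0=g_F$ and, $Q$-almost
everywhere, $g_n=g$.

Since $g\perp u_{x_k}$ and $u_{x_k}$ depends only on $x_k$, we have $g_k\perp u_{x_k}$
$Q$-almost everywhere. Therefore $\psi_{g_{k-1}}(x_k)\leq\|g_k-g_{k-1}\|$. By the orthogonality
of martingale differences,
\begin{equation}\label{e:budget}
\sum_{k=1}^n\EE_Q\,\psi_{g_{k-1}}(x_k)^2\leq\sum_{k=1}^n\EE_Q\|g_k-g_{k-1}\|^2=1-\|g_F\|^2.
\end{equation}

Define
\begin{equation*}
w_k(y):=\mathbf 1_{X\setminus B}(y)\exp\bigl(-\kappa\,\psi_{g_{k-1}}(y)^2\bigr),\qquad
Z_k:=\int_Xw_k(y)\de P(y).
\end{equation*}
Both depend on the sample only through $x_1,\ldots,x_{k-1}$, and
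$0<\emath^{-\kappa}P(X\setminus B)\leq Z_k\leq1$. Integrating successively in
$x_n,\ldots,x_1$, we see that $\prod_kw_k(x_k)/Z_k$ has integral $1$ with respect to $P^n$. We
restrict this integral to $F$, where no coordinate lies in $B$. Jensen's Inequality and
\eqref{e:budget} give
\begin{align*}
1&\geq P^n(F)\,\EE_Q\prod_{k=1}^n\frac{w_k(x_k)}{Z_k}\\
&\geq P^n(F)\exp\Bigl(-\kappa(1-\|g_F\|^2)-\sum_{k=1}^n\EE_Q\log Z_k\Bigr).
\end{align*}
For each fixed $y$, the function $h\mapsto\Phi(\psi_h(y))$ is convex on the unit ball, and
$\EE_Qg_{k-1}=g_F$. Hence
\begin{equation*}
\EE_QZ_k\leq\int_{X\setminus B}\bigl(1-\EE_Q\Phi(\psi_{g_{k-1}}(y))\bigr)\de P(y)
\leq\int_{X\setminus B}\bigl(1-\Phi(\psi_{g_F})\bigr)\de P.
\end{equation*}
Since $\EE_Q\log Z_k\leq\log\EE_QZ_k$, the assertion follows.
\end{proof}

\subsection{The Exact Probability Error Bound}
In this subsection we use Lemma~\ref{l:key} with $\kappa=6$ and
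\begin{equation}\label{e:Phi}
\Phi(s):=\begin{cases}\frac{21}4s^2,&0\leq s\leq\frac1{10},\\[3pt]
\frac{21}{20}\bigl(s-\frac1{20}\bigr),&\frac1{10}\leq s\leq1.\end{cases}
\end{equation}

\begin{lemma}\label{l:Phi}
The function \eqref{e:Phi} is convex and increasing, $\Phi(s)/s^2$ is nonincreasing,
$\Phi(1)=399/400$, and $\Phi(s)\leq1-\emath^{-6s^2}$ on $[0,1]$.
\end{lemma}

\begin{proof}
The second piece of $\Phi$ is the tangent to the first at $1/10$, and $(s-1/20)/s^2$ decreases
for $s\geq1/10$. This leaves only the last assertion. Let $q(s)=1-\emath^{-6s^2}$. For
$s\leq1/5$ we have $q(s)\geq6s^2(1-3s^2)\geq\frac{21}4s^2\geq\Phi(s)$.

The function $sq'(s)-q(s)$ vanishes at $0$, and its derivative $sq''(s)$ is first positive and
then negative. So $q(s)/s$ first increases and then decreases, and its minimum on $[1/5,1]$ is
at an endpoint. Its value at $1/5$ is at least $21/20$, and its value at $1$ exceeds $399/400$
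because $\emath^6>400$. Thus $q(s)\geq\Phi(1)s\geq\Phi(s)$ on $[1/5,1]$, where the last step
uses convexity.
\end{proof}

\begin{theorem}[Exact Probability Error Bound]\label{t:exact}
Let $\|f\|_{\cH_P}\leq1$, $n\in\NN$, and $0<\delta<1$. Suppose that
$(1-\delta^2)^n\leq\emath^{-16}$, which is the case if $n\delta^2\geq16$. Then
\begin{equation*}
P^n\bigl(\|f-\pi^n_xf\|\geq\delta\bigr)\leq(1-\delta^2)^n.
\end{equation*}
Equality holds if and only if $\|f\|=\delta$ and there is $S\in\Sigma$, with $P(S)=\delta^2$,
such that $K_y$ is a nonzero multiple of $f$ for almost all $y\in S$ and $f(y)=0$ for almost
all $y\notin S$.
\end{theorem}

\begin{proof}
Suppose that $f$ and $S$ are as described. Then, almost everywhere, $\pi^n_xf=0$ if the sample
misses $S$ and $\pi^n_xf=f$ otherwise. So equality holds.

Let $d=\delta^2$ and $E=E_{n,\delta}$, and assume from now on that $P^n(E)\geq(1-d)^n$. It
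suffices to prove that $f$ has the form described. Put
\begin{equation*}
\gamma:=\|g_E\|\in[\delta,1],\qquad\eps:=1-\gamma,\qquad v:=g_E/\gamma.
\end{equation*}

We first rewrite Lemma~\ref{l:key}. Let $F\subseteq E\cap(X\setminus B)^n$ have measure
$P^n(F)=\theta P^n(E)$, where $0<\theta\leq1$. Put $\sigma=\log(1/\theta)+6(1-\|g_F\|^2)\geq0$
and $t=-n\log(1-d)\geq16$. By Lemma~\ref{l:key} and Bernoulli's Inequality,
\begin{equation*}
1-P(B)-\int_{X\setminus B}\Phi(\psi_{g_F})\de P\geq\emath^{-(t+\sigma)/n}
=(1-d)^{1+\sigma/t}\geq1-d\Bigl(1+\frac\sigma t\Bigr).
\end{equation*}
Consequently,
\begin{equation}\label{e:work}
P(B)+\int_{X\setminus B}\Phi(\psi_{g_F})\de P\leq
d\Bigl(1+\frac{\log(1/\theta)+6(1-\|g_F\|^2)}{16}\Bigr).
\end{equation}

\emph{Step 1: $\eps\leq1/80$.} We use \eqref{e:work} with $F=E$ and $B=\emptyset$. Since
$\psi_{g_E}\leq\gamma$, Lemma~\ref{l:Phi} gives
$\Phi(\psi_{g_E})\geq\gamma^{-2}\Phi(\gamma)\psi_{g_E}^2$. By \eqref{e:bary} and
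$1-\gamma^2\leq2\eps$, we get
\begin{equation*}
\frac{\Phi(\gamma)}{\gamma^2}\leq1+\frac34\eps.
\end{equation*}
This excludes $\gamma\leq1/10$, for which the left hand side is $21/4$. Hence $\eps<9/10$ and
$\frac{399}{400}-\frac{21}{20}\eps\leq(1-\eps)^2(1+\frac34\eps)$, that is,
\begin{equation*}
\eps\Bigl(\frac15+\frac12\eps-\frac34\eps^2\Bigr)\leq\frac1{400}.
\end{equation*}
The expression in parentheses is concave and exceeds $1/25$ at $0$ and at $9/10$, so
$\eps\leq1/16$. For such $\eps$ that expression is at least $1/5$, and hence $\eps\leq1/80$.

\emph{Step 2: $\eps=0$.} Define
\begin{equation*}
B:=\{y\in X\mid\psi_v(y)\geq4/5\},\qquad E':=E\cap(X\setminus B)^n,\qquad E'':=E\setminus E',
\end{equation*}
and let $z=P^n(E'')/P^n(E)$. If $x\in E''$, then $g(x)\perp u_y$ for some $y\in B$, so
$|\langle g(x),v\rangle|\leq3/5$ by Bessel's Inequality. Therefore
$\gamma=\langle g_E,v\rangle\leq1-z+\frac35z$, that is,
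\begin{equation}\label{e:z}
z\leq\frac52\eps\leq\frac1{32}.
\end{equation}
Let $g'=g_{E'}$ and $g''=g_{E''}$, with $g''=0$ if $z=0$. Then $g_E=(1-z)g'+zg''$, so
$\gamma\leq(1-z)\|g'\|+\frac35z$. As $\gamma>3/5$, it follows that $\|g'\|\geq\gamma$.

We apply \eqref{e:work} to $E'$ and $B$. Here $1-\|g'\|^2\leq2\eps$ and, by \eqref{e:z},
$\log\frac1{1-z}\leq\frac z{1-z}\leq3\eps$. We obtain
\begin{equation}\label{e:miss}
P(B)+\int_{X\setminus B}\Phi(\psi_{g'})\de P\leq d(1+\eps).
\end{equation}
If $z>0$, we also apply \eqref{e:work} to $E''$ and the empty set. We have
$\Phi(s)\geq\frac{399}{400}s^2$, and $z(22+\log(1/z))$ increases on $(0,1]$. Hence
\begin{equation}\label{e:hit}
\begin{split}
z\int_X\psi_{g''}^2\de P&\leq\frac{400}{399}\cdot\frac{z(22+\log(1/z))}{16}\,d\\
&\leq\frac{400}{399}\cdot\frac{22+\log32}{512}\,d\leq\frac d{20},
\end{split}
\end{equation}
where we used $\log32<7/2$. The resulting bound is trivial if $z=0$.

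Next we estimate $\psi_{g_E}$ pointwise. On $B$ we use $\psi_{g_E}^2\leq\gamma^2$. On
$X\setminus B$, the function $b=(1-z)\psi_{g'}$ satisfies
$b\leq\psi_{g_E}+z\leq\frac45+\frac1{32}<\frac56$. By Lemma~\ref{l:Phi},
\begin{equation*}
\gamma^2\Phi(\psi_{g'})\geq\gamma^2\Phi(b)\geq
\Bigl(\frac{79}{80}\Bigr)^2\frac{\Phi(5/6)}{(5/6)^2}\,b^2\geq\frac87b^2,
\end{equation*}
since $(79/80)^2>0.975$ and $\Phi(5/6)/(5/6)^2=1.1844$. Thus, on $X\setminus B$,
\begin{equation*}
\psi_{g_E}^2\leq(b+z\psi_{g''})^2\leq\frac87b^2+8z^2\psi_{g''}^2
\leq\gamma^2\Phi(\psi_{g'})+8z^2\psi_{g''}^2.
\end{equation*}
We integrate over $X$ and use \eqref{e:bary}, \eqref{e:miss}, \eqref{e:hit}, and \eqref{e:z},
in this order:
\begin{align*}
d\leq\int_X\psi_{g_E}^2\de P&\leq\gamma^2d(1+\eps)+\frac25zd\\
&\leq d\bigl((1-\eps)^2(1+\eps)+\eps\bigr)=d\bigl(1-\eps^2(1-\eps)\bigr).
\end{align*}
This forces $\eps=0$.

\emph{Step 3: the form of $f$.} The mean of $\|g-g_E\|^2$ over $E$ is $1-\gamma^2=0$, so $g=v$
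almost everywhere on $E$. Let $S=\{y\mid\psi_v(y)>0\}$. Then almost every $x\in E$ has no
coordinate in $S$, and $P(S)\geq\int_X\psi_v^2\de P\geq d$ by \eqref{e:bary}. Hence
\begin{equation*}
(1-d)^n\leq P^n(E)\leq(1-P(S))^n\leq(1-d)^n.
\end{equation*}
It follows that $P(S)=d$ and $\psi_v=\mathbf 1_S$ almost everywhere. In other words, $K_y$ is a
nonzero multiple of $v$ for almost all $y\in S$, and $v$ vanishes outside $S$. Finally, by
\eqref{e:dual},
\begin{equation*}
\delta\leq\langle f,v\rangle\leq\int_Sa\de P\leq\delta\Bigl(\int_Sa^2\de P\Bigr)^{1/2}\leq\delta.
\end{equation*}
So $a=0$ almost everywhere outside $S$. Then $f=\int_S\lambda(y)K_y\de P(y)$ is a multiple of
$v$, and therefore $f=\delta v$.
\end{proof}

The extremal case occurs for every $0<\delta<1$. Let $X=\{0,1\}$, let $K$ be the identity
matrix, and take $P(\{1\})=\delta^2$ and $\lambda=\delta^{-1}\mathbf 1_{\{1\}}$. Then $\lambda$
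has norm $1$ and $f=\delta K_1$, so
\begin{equation}\label{e:lower}
\Psi_n(\delta)\geq(1-\delta^2)^n,\qquad n\in\NN.
\end{equation}
Together with Theorem~\ref{t:exact}, this proves \eqref{e:main}.

\begin{corollary}\label{c:exact}
Let $0<\delta<1$.
\begin{itemize}
\item[(i)] If $0<\eta\leq\emath^{-16}$, the least $n$ for which $\Psi_n(\delta)\leq\eta$ is
$\lceil\log\eta/\log(1-\delta^2)\rceil$.
\item[(ii)] If $n\delta^2\geq16$, then for every $h\in\cH$ and every nonzero
$\lambda\in L^2(X;P_K)$,
\begin{equation*}
P^n\bigl(\|h-\pi^n_xh\|\geq\|h-L_{P,K}\lambda\|+\delta\|\lambda\|_{L^2(X;P_K)}\bigr)
\leq(1-\delta^2)^n.
\end{equation*}
\item[(iii)] Let $Y_1,\ldots,Y_n$ be independent copies of a random vector $Y$ in a separable
Hilbert space, with $\EE\|Y\|^2\leq1$. If $n\delta^2\geq16$, then the probability that
$\operatorname{dist}(\EE Y,\Span\{Y_i\}_{i=1}^n)\geq\delta$ is at most $(1-\delta^2)^n$.
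\end{itemize}
\end{corollary}

\begin{proof}
Assertion (i) follows from Theorem~\ref{t:exact} and \eqref{e:lower}. For (ii), apply the
theorem to $L_{P,K}\lambda/\|\lambda\|_{L^2(X;P_K)}$ and use $\|I-\pi^n_x\|\leq1$. For (iii),
let $X$ be the Hilbert space, $P$ the law of $Y$, $K(x,y)=\langle y,x\rangle$, and $\lambda=1$.
Then $y\mapsto K_y$ is a linear isometry of $X$ onto $\cH$.
\end{proof}

\subsection{Bounds for All Sample Sizes}
If $\|f\|=1$, then $D_1=0$ almost everywhere by Lemma~\ref{l:step}, and the two theorems of
this subsection are trivial. In their proofs we therefore assume that $\|f\|<1$.

\begin{lemma}\label{l:super}
Let $\|f\|<1$ and $0<d\leq1$. Put $\varphi(s)=s/d$ for $0\leq s\leq d$, and
$\varphi(s)=\emath^{1-d/s}$ for $s\geq d$. Then
\begin{equation*}
M_k:=\varphi(D_k)\prod_{i=0}^{k-1}\bigl(1-\min\{D_i,d\}\bigr)^{-1},\qquad k\geq0,
\end{equation*}
is a nonnegative supermartingale on $(X^\NN;P^\NN)$, and $M_0\leq\emath$.
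\end{lemma}

\begin{proof}
The function $\varphi$ is continuously differentiable, increasing, concave, and bounded by
$\emath$. It satisfies $s^2\varphi'(s)=\min\{s,d\}\varphi(s)$. By Jensen's Inequality and
Lemma~\ref{l:step},
\begin{align*}
\EE[\varphi(D_{k+1})\mid x_1,\ldots,x_k]&\leq\varphi(D_k-D_k^2)
\leq\varphi(D_k)-D_k^2\varphi'(D_k)\\
&=\varphi(D_k)\bigl(1-\min\{D_k,d\}\bigr).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{t:e}
For all $n\in\NN$ and $0<\delta<1$ we have $\Psi_n(\delta)\leq\emath\,(1-\delta^2)^n$.
\end{theorem}

\begin{proof}
Take $d=\delta^2$ in Lemma~\ref{l:super}. If $D_n\geq d$, then $M_n\geq(1-d)^{-n}$, and Markov's
Inequality applies.
\end{proof}

Lemma~\ref{l:super} controls one scale of errors at a time. To sum over all scales, we show
that a fixed $f$ can be nearly extremal at only a bounded number of them.

\begin{lemma}\label{l:local}
Let $0<\delta<1$ and $n\delta^2\geq16$. If $m>0$ satisfies $\int_X(a-m)_+\de P\leq\delta/2$,
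then $P^n(E_{n,\delta})\leq\exp(-n\delta/(16m))$.
\end{lemma}

\begin{proof}
We may assume that $E=E_{n,\delta}$ has positive measure. Let $\kappa=1/(m\delta)$ and, in
place of \eqref{e:Phi}, define
\begin{equation*}
\Phi(s):=\sup_{b\geq0}\Bigl(bs-\frac{b^2}{2\kappa}-\bigl(b-\tfrac12\bigr)_+\Bigr),
\qquad0\leq s\leq1.
\end{equation*}
This function is nonnegative, convex, and nondecreasing. Dropping either of the two subtracted
terms shows that $\Phi(s)\leq\frac12\min\{\kappa s^2,1\}\leq1-\emath^{-\kappa s^2}$. Choosing
$b=a(y)/(2m)$ and using \eqref{e:bary}, we get
\begin{equation*}
\int_X\Phi(\psi_{g_E})\de P\geq\frac\delta{2m}-\frac1{8\kappa m^2}-\frac\delta{4m}
=\frac\delta{8m}.
\end{equation*}
Lemma~\ref{l:key}, with $B=\emptyset$, gives
$P^n(E)\leq\exp\bigl(\frac1{m\delta}-\frac{n\delta}{8m}\bigr)$. Since $n\delta^2\geq16$, the
assertion follows.
\end{proof}

\begin{theorem}[Uniformity in the Sample Size]\label{t:uniform}
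There is an absolute constant $C$ such that, whenever $\|f\|_{\cH_P}\leq1$ and $0<\eta<1$,
\begin{equation*}
P^\NN\bigl(\{x\in X^\NN\mid\exists n\in\NN,\ \|f-\pi^n_xf\|^2\geq1-\eta^{1/n}\}\bigr)\leq C\eta.
\end{equation*}
In particular, $P^\NN(\sup_nn\|f-\pi^n_xf\|^2>t)\leq C\emath^{-t}$ for all $t>0$.
\end{theorem}

\begin{proof}
Let $t=\log(1/\eta)$. The second assertion follows from the first, since
$1-\eta^{1/n}\leq t/n$. By enlarging $C$ we may assume that $t\geq64$. The set in question is
the union, over $j\geq0$, of the sets
\begin{equation*}
W_j:=\{x\mid\exists n\in\NN,\ 2^{-j-1}<D_n\leq2^{-j}\text{ and }(1-D_n)^n\leq\eta\}.
\end{equation*}
Take $d=2^{-j}$ in Lemma~\ref{l:super}. If $n$ is as in the definition of $W_j$, then
$M_n\geq\frac12(1-D_n)^{-n}\geq1/(2\eta)$. The maximal inequality for nonnegative
supermartingales gives
\begin{equation}\label{e:window}
P^\NN(W_j)\leq2\emath\eta,\qquad j\geq0.
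\end{equation}

The function $G(m)=\int_X(a-m)_+\de P$ is continuous and nonincreasing, and
$\int_0^\infty G(m)\de m=\frac12\int_Xa^2\de P\leq\frac12$. For $j\geq1$ put
$\delta_j=2^{-(j+1)/2}$, and let $m_j$ be the least $m\geq1$ with $G(m)\leq\delta_j/2$. Then
$\delta_j<2G(m)$ for $1\leq m<m_j$. Summing geometric series, we get
\begin{equation*}
\sum_{j\geq1}m_j\delta_j\leq\sum_{j\geq1}\delta_j
+\int_1^\infty\sum_{j\colon\delta_j<2G(m)}\delta_j\de m
\leq\frac{1/2+1}{1-2^{-1/2}}<6.
\end{equation*}
So the numbers $\alpha_j=64m_j\delta_j$ have sum at most $384$.

Let $j\geq1$ and let $n$ be as in the definition of $W_j$. Then
$t\leq-n\log(1-2^{-j})\leq4n\delta_j^2$, so $n\geq n_j:=\lceil t/(4\delta_j^2)\rceil$. By
monotonicity, $D_{n_j}\geq\delta_j^2$ on $W_j$. Since $n_j\delta_j^2\geq t/4\geq16$,
Lemma~\ref{l:local} gives $P^\NN(W_j)\leq\exp(-t/\alpha_j)$. If $\alpha_j\leq1$, then
\begin{equation*}
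\exp(-t/\alpha_j)=\eta\exp\bigl(-t(1/\alpha_j-1)\bigr)\leq\eta\exp(1-1/\alpha_j)\leq\alpha_j\eta.
\end{equation*}
If $\alpha_j>1$ we use \eqref{e:window}. In both cases $P^\NN(W_j)\leq2\emath\alpha_j\eta$.
Including $j=0$, we obtain $\sum_jP^\NN(W_j)\leq770\,\emath\,\eta$.
\end{proof}

\subsection{The Rate of Almost Certain Convergence}

\begin{theorem}\label{t:as}
For every $f\in\cH_P$,
\begin{equation*}
P^\NN\bigl(\{x\in X^\NN\mid\sqrt n\,\|f-\pi^n_xf\|\xrightarrow[n]{}0\}\bigr)=1.
\end{equation*}
\end{theorem}

\begin{proof}
By homogeneity we may assume that $\|f\|_{\cH_P}\leq1$. Fix $x_1,\ldots,x_k$ and let
$R_k=I-\pi^k_x$. The space $R_k\cH$ is a separable RKHS whose kernel is measurable and has the
sections $R_kK_y$. We have $R_kf=\int_X\lambda(y)R_kK_y\de P(y)$, and the squared norm of
$\lambda$ corresponding to this kernel is
\begin{equation*}
\tau_k:=\int_X|\lambda(y)|^2\|R_kK_y\|^2\de P(y)\leq1.
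\end{equation*}
The squared distance from $R_kf$ to $\Span\{R_kK_{x_{k+i}}\}_{i=1}^n$ is $D_{k+n}$. We apply
Theorem~\ref{t:uniform} to $R_kf/\sqrt{\tau_k}$ in $R_k\cH$ and integrate the tail bound. This
gives
\begin{equation*}
\EE\bigl[\sup_nnD_{k+n}\mid x_1,\ldots,x_k\bigr]\leq C\tau_k,
\end{equation*}
which also holds if $\tau_k=0$, because then $R_kf=0$. As $(k+n)/n\to1$, it follows that
$\EE\limsup_nnD_n\leq C\,\EE\tau_k$ for every $k$.

Since $\cH$ is separable, the support of the law of $y\mapsto K_y$ has full measure, and with
probability $1$ the sequence $(K_{x_i})_i$ is dense in it. For such a sequence,
$\|R_kK_y\|\to0$ for almost all $y$. Using the Dominated Convergence Theorem twice, we get
$\EE\tau_k\to0$. Hence $\limsup_nnD_n=0$ almost everywhere.
\end{proof}

\section{Examples}

The three examples below show, in turn, that smoothness of the kernel does not improve
\eqref{e:main}, that the restriction on $\delta$ has the right order, and that the rate in
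Theorem~\ref{t:as} is optimal.

\subsection{Smooth kernels on a compact interval}
Suppose that $\int_XK(y,y)\de P(y)\leq1$ and $\lambda=1$. Then $f$ represents integration with
respect to $P$, and $\|f-\pi^n_xf\|$ is the worst case error, on the unit ball of $\cH$, of the
optimally weighted quadrature rule with nodes $x_1,\ldots,x_n$. We show that the value
\eqref{e:main} is approached already in this case, with the uniform distribution on $X=[0,1]$
and with smooth, strictly positive definite kernels.

Let $\delta^2<p<1$. The function $p^{-1/2}\mathbf 1_{[0,p]}$ has norm $1$ in $L^2[0,1]$ and
integral $\sqrt p>\delta$. So there is a real $C^\infty$ function $b$, supported in $[0,p]$,
with $\int b\de P\geq\delta$ and $c:=1-\int b^2\de P>0$. Let
\begin{equation*}
K(s,y)=b(s)b(y)+c\,\emath^{-(s-y)^2},\qquad s,y\in[0,1].
\end{equation*}
Then $\int K(y,y)\de P(y)=1$. Since $K(s,y)-b(s)b(y)$ is positive semidefinite, $b\in\cH$ and
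$\|b\|\leq1$. If no node lies in $[0,p]$, then $b$ is orthogonal to each $K_{x_i}$, and hence
\begin{equation*}
\|f-\pi^n_xf\|\geq|\langle b,f\rangle|=\int b\de P\geq\delta.
\end{equation*}
This happens with probability $(1-p)^n$, which tends to $(1-\delta^2)^n$ as $p\to\delta^2$.

\subsection{Small thresholds}\label{ss:small}
Let $c=1/(1+\sqrt n)$. This constant also appears in P.~Math\'e's determination of the optimal
error of Monte Carlo integration \cite{Mathe}. For $N>n$, let $P$ be uniform on
$X=\{1,\ldots,N\}$, let $K(i,i)=1$ and $K(i,j)=c$ for $i\neq j$, and let $\lambda=1$. We embed
$\cH$ isometrically in a space with orthonormal basis $v_0,\ldots,v_N$ by identifying $K_i$
with $\sqrt c\,v_0+\sqrt{1-c}\,v_i$.

Given any $x\in X^n$, choose a set $T\subset X$ of $n$ elements that contains $x_1,\ldots,x_n$,
and put $h=v_0-n^{-1/4}\sum_{i\in T}v_i$. Since $c/(1-c)=n^{-1/2}$, the inner product
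$\langle K_i,h\rangle$ is $0$ for $i\in T$ and $\sqrt c$ otherwise. Also, $\|h\|^2=1/c$.
Therefore
\begin{equation*}
\|f-\pi^n_xf\|\geq\frac{|\langle f,h\rangle|}{\|h\|}=\frac{1-n/N}{1+\sqrt n}.
\end{equation*}
Taking $N$ large, we get $\Psi_n(\delta)=1$ for all $0<\delta<1/(1+\sqrt n)$. Thus the number
$4$ in \eqref{e:main} cannot be replaced by any number less than $1$. Moreover,
$(1-(1+\sqrt n)^{-2})^n\to1/\emath$, so the constant $\emath$ in Theorem~\ref{t:e} is the least
possible.

\subsection{Slow almost certain convergence}
Let $(\eps_n)_n$ be any sequence of positive numbers tending to $0$. As in \cite[Section~4]{GO},
we sample from an orthonormal system. Let $X=\{0,1,2,\ldots\}$ and $\cH=\ell^2(X)$. Choose
positive integers $n_1<n_2<\cdots$ with $\eps_{n_j}\leq8^{-j}$. For $j\geq1$ put
$P(\{j\})=2^{-j}/n_j$ and $\lambda(j)=\sqrt{n_j}$. Give the remaining mass to $0$ and put
$\lambda(0)=0$. Then $\lambda$ has norm $1$, and $f(j)=2^{-j}/\sqrt{n_j}$ for $j\geq1$.

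The point $j$ occurs among $x_1,\ldots,x_{n_j}$ with probability at most $2^{-j}$. By the
Borel--Cantelli Lemma, with probability $1$ this happens for only finitely many $j$. For all
other $j$ we have $n_jD_{n_j}\geq n_jf(j)^2=4^{-j}\geq2^j\eps_{n_j}$. Hence, with
probability $1$,
\begin{equation*}
\limsup_{n\to\infty}\frac{n\|f-\pi^n_xf\|^2}{\eps_n}=\infty.
\end{equation*}

\section{Conclusions}

On the unit ball of $\cH_P$, and for $4/\sqrt n\leq\delta<1$, the bound \eqref{e:AG} of
Ayd\i n and Gheondea can be replaced by $(1-\delta^2)^n$, and by no smaller function of $n$ and
$\delta$. On $\cH_P$, their almost certain convergence holds at the rate $o(n^{-1/2})$, and in
general at no faster prescribed rate. Both optimality statements concern the worst case over
all kernels. For a particular kernel with rapidly decaying eigenvalues, the error can be much
smaller.

Two questions remain open. When $\delta\geq1/(1+\sqrt n)$ and $(1-\delta^2)^n>\emath^{-16}$, we
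have determined $\Psi_n(\delta)$ only within a factor $\emath$, and we do not know whether
\eqref{e:main} holds for all $\delta\geq1/\sqrt n$. Also, we have not tried to optimise the
constant in Theorem~\ref{t:uniform}, and we do not know whether $C=1$ is admissible for
small $\eta$.

\end{document}
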